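\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newenvironment{restated}[1]{\par\medskip\noindent\textbf{Theorem~\ref{#1}} (restated).\itshape}{\par\medskip}
\newcommand{\algbox}[1]{\begin{center}\fbox{\begin{minipage}{0.92\linewidth}#1\end{minipage}}\end{center}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Opt}{\mathsf{Opt}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}

\title{Swap Regret and Correlated Equilibria in Barely Sublinear Time}
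\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study swap regret minimization over $N$ actions when the learner has an oracle that returns a best response to any mixed strategy of its opponent. For external regret, such an oracle is known to reduce the total running time from linear in $N$ to $\widetilde\Theta(\sqrt N)$. For swap regret, the best bounds were $\widetilde\Omega(\sqrt N)$ and $\tO(N)$. We show that for every fixed $\eps<1/2$, the time needed to reach average swap regret $\eps$ is
\[
N^{1-\Theta(2^{-1/\eps})}.
\]
The oracle thus gives a polynomial speedup at every fixed accuracy, but the exponent of the speedup decays exponentially in $1/\eps$.

Our algorithm computes an $\eps$-correlated equilibrium of a game with a constant number of players in the same sublinear time. We also prove that every algorithm for this task, whether or not it is based on learning, needs $N^{1-2^{-\Omega(1/\sqrt\eps)}}$ oracle calls, already for two players. At constant accuracy, this separates correlated from coarse correlated equilibria by a polynomial factor.
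\end{abstract}

\section{Introduction}

Swap regret is a standard measure of how well a player learns in a repeated game. On each round the player chooses a distribution over $N$ actions and then observes the move of its opponent. In hindsight, it asks how much it would have gained by replacing each action $x$ with some other action $\phi(x)$. The largest such gain is its swap regret. The more familiar external regret allows only constant maps $\phi$. When all players of a game have small swap regret, their joint play approximates a correlated equilibrium \citep{aumann,fv,hm}. Small external regret yields only a coarse correlated equilibrium.

In many games of interest, $N$ is too large for the actions to be listed. What is often available is a procedure that optimizes against a \emph{fixed} opponent, such as a planner, a reinforcement learning algorithm or an empirical risk minimizer. Practical solvers for large games use such a procedure as a black-box \emph{best-response oracle} \citep{mcmahan,lanctot}, including solvers that aim at correlated equilibria \citep{marris}.

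The value of this oracle is understood for external regret. Without it, a learner needs time linear in $N$. With it, total time $\widetilde\Theta(\sqrt N)$ is necessary and sufficient \citep{hk}. For swap regret the question has remained open. The fastest known algorithms take time $\tO(N)$ at any fixed accuracy and make no use of the oracle \citep{ddfg,pr}. They are black-box reductions to external regret, but the $\sqrt N$ speedup does not survive them: applied to a learner that needs $\sqrt N$ rounds, they need $N^{\Omega(1/\eps)}$ rounds to reach swap regret $\eps$. We therefore ask: \emph{Can best responses be used to minimize swap regret, or to find a correlated equilibrium, in time sublinear in $N$? If so, what is the right exponent?}

We show that sublinear time is possible at every fixed accuracy, and that the saving is necessarily small. For fixed $\eps<1/2$, the optimal time to reach swap regret $\eps$ lies between
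\[
\Omega\big(N^{1-4\cdot2^{-1/\eps}}\big)\qquad\text{and}\qquad\tO\big(N^{1-\frac23\cdot2^{-1/\eps}}\big).
\]
This determines the saving in the exponent to within a factor of six, for all such $\eps$. The behavior is unlike that of external regret, where the exponent is $1/2$ at every accuracy. In particular, swap regret that tends to zero with $N$, however slowly, requires time $N^{1-o(1)}$.

We then turn to the computation of correlated equilibria. Our learner gives the first sublinear-time algorithm in this model. A lower bound for learners does not apply to an arbitrary solver, which controls all the players and may explore the game in any order. We prove a separate lower bound that does: for every $\alpha<1$ there is a constant $\eps>0$ for which finding an $\eps$-correlated equilibrium of an $N\times N$ game takes more than $N^\alpha$ oracle calls. For this problem we locate the saving in the exponent between $2^{-O(1/\eps)}$ and $2^{-\Omega(1/\sqrt\eps)}$. We do not determine which power of $\eps$ is correct.

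\subsection{Related Work}

\paragraph{Swap regret.}
The classical reduction of \citet{bm} runs one external-regret learner per action. \citet{ddfg} and \citet{pr} instead mix about $1/\eps$ learners that operate on different time scales, and reach swap regret $\eps$ in $(\log N)^{\tO(1/\eps)}$ rounds. Our main algorithm uses their reduction and its telescoping analysis, on a tree whose branching factor is squared at each level. Both papers also bound from below the number of \emph{rounds}, using adversaries that traverse a tree. Our online lower bound borrows from \citet{ddfg} the idea of letting rewards increase with depth. At constant $\eps$, bounds on the number of rounds can be at most polylogarithmic in $N$.

\paragraph{Learning with optimization oracles.}
Our computational model is due to \citet{hk}. Our external-regret learner follows their plan of competing with a random sample of experts together with the leaders returned by the oracle, a plan with roots in the local search algorithm of \citet{aldous}. Regret bounds in terms of the number of leaders go back to \citet{gofer}. The lower bound of \citet{hk} hides a chain of experts, each of which stays optimal slightly longer than the previous one; both of our lower bounds are built from many such chains. \citet{assos} use best responses to find minimax and coarse correlated equilibria of infinite games. \citet{chen} minimize internal regret, in which only one action is swapped, using a stronger oracle that optimizes randomly perturbed payoffs.

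\paragraph{Lower bounds for equilibria.}
\citet{zs} prove lower bounds for a specific best-response method, the double oracle algorithm. Games that encode a long path underlie lower bounds for correlated equilibria at high accuracy, in the payoff-query model with many players \citep{hn} and in the communication model \citep{gk}. For recent hardness results in other classes of games, see \citet{ana1,ana2}. Our concern is the dependence on $N$ at constant accuracy, in two-player games with exact best responses. Our construction includes a zero-sum hide-and-seek gadget, of a kind familiar from \citet{althofer} and \citet{dgp}.

\section{Formal Setup and Statement of Results}

An instance consists of a set $[N]$ of experts, a finite set $\Y$ of actions for the adversary, and a reward function $u:[N]\times\Y\to[0,1]$. We extend $u$ bilinearly to distributions, and we assume $|\Y|\le N^{O(1)}$. The learner announces a horizon $T$ in advance. On round $t=1,\dots,T$ it outputs a distribution $p_t$ over $[N]$ and then observes $y_t\in\Y$. Its average \emph{swap regret} is
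\[
\max_{\phi:[N]\to[N]}\ \frac1T\sum_{t=1}^T\sum_{x\in[N]}p_t(x)\big(u(\phi(x),y_t)-u(x,y_t)\big).
\]
As in \citet{ddfg} and \citet{pr}, regret is measured on the distributions $p_t$. An \emph{oblivious} adversary fixes $y_1,\dots,y_T$ before play begins. An \emph{adaptive} adversary chooses $y_t$ after seeing $p_t$ and all the coins tossed so far. The learner accesses $u$ only through two oracles.

\begin{definition}[value and optimization oracles]
The call $\Val(x,y)$ returns $u(x,y)$. The call $\Opt(q)$ takes a distribution $q$ over $\Y$ and returns a maximizer of $u(\cdot,q)$, with ties broken arbitrarily. Each call takes unit time.
\end{definition}

Distributions are represented as lists of atoms. Writing an atom takes unit time, and a list may be reused across calls. Arithmetic operations and random draws also take unit time. The cost of a learner is its worst-case total time over all rounds, which is at least $T$. Throughout, the accuracy $\eps$ is a constant and $N$ is sufficiently large. The notation $O(\cdot)$ and $\Omega(\cdot)$ in running times hides constants that depend on $\eps$, and $\tO(\cdot)$ also hides powers of $\log N$.

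\subsection{Main Results}

Our first result is a learner that runs in sublinear time.

\begin{theorem}\label{thm:upper}
Fix $\eps\in(0,1)$ and let $d=\lfloor1/\eps\rfloor$. There is a learner that runs in total time $\tO(N^{1-\frac23\cdot2^{-d}})$ and, against any adaptive adversary, has swap regret at most $\eps$ with probability at least $1-1/N$.
\end{theorem}

The next theorem shows that the saving in the exponent must decay at this rate.

\begin{theorem}\label{thm:lower}
Fix an integer $d\ge1$ and $\eps<1/(d+1)$. Any randomized learner whose expected swap regret is at most $\eps$ against every oblivious adversary, on every instance with $|\Y|=N^3$, takes time $\Omega(N^{1-2^{-d}})$.
\end{theorem}

The bounds stated in the introduction follow by taking $d=\lceil1/\eps\rceil-2$ in Theorem~\ref{thm:lower}.

\subsection{Correlated Equilibria with Best-response Oracles}

Consider a game with a constant number $m$ of players, each with action set $[N]$, and payoffs $u_i:[N]^m\to[0,1]$. A distribution $\mu$ over $[N]^m$ is an \emph{$\eps$-correlated equilibrium} if
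\[
\E_{x\sim\mu}\big[u_i(\phi(x_i),x_{-i})-u_i(x)\big]\le\eps\qquad\text{for all $i$ and all $\phi:[N]\to[N]$}.
\]
It is a \emph{coarse} $\eps$-correlated equilibrium if this holds for all constant maps $\phi$.

\begin{definition}[oracles for a game]
The value oracle takes an action profile and returns the payoffs of all players. The best-response oracle of player $i$ takes a distribution over the profiles of the other players and returns an action that maximizes the expected payoff of $i$, with ties broken arbitrarily. Each call takes unit time.
\end{definition}

\begin{theorem}\label{thm:gupper}
Fix $m$ and $\eps\in(0,1)$, and let $d=\lfloor1/\eps\rfloor$. There is an algorithm that runs in time $\tO(N^{1-\frac23\cdot2^{-d}})$ and, with probability at least $1-1/N$, outputs an $\eps$-correlated equilibrium of a given $m$-player game, represented as a mixture of product distributions.
\end{theorem}

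\begin{theorem}\label{thm:glower}
Fix an integer $h\ge1$ and $\eps\le10^{-7}/h^2$. Any randomized algorithm that finds an $\eps$-correlated equilibrium of every two-player $N\times N$ game with probability at least $2/3$ makes $\Omega(N^{1-1/(2^{h+1}-2)}/\log N)$ oracle calls in the worst case.
\end{theorem}

Theorem~\ref{thm:glower} counts only value and best-response calls. All other computation is free, including the preparation of mixed strategies with full support. For comparison, a coarse $\eps$-correlated equilibrium can be found in time $\tO(N^{2/3})$ for every fixed $\eps$ (see Section~\ref{sec:games}), so the case $h=2$ already separates the two notions.

\subsection{Overview of the Approach and Techniques}

An external-regret learner can trade rounds for guesses. Given $n$ rounds, it can afford to discover about $n$ good experts through the oracle, one at a time. If there are many more good experts than that, a random sample of size about $N/n$ contains one. Short horizons are therefore the expensive ones.

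The reduction from swap regret to external regret uses $d\approx1/\eps$ levels of learners. Level $j$ is restarted each time level $j-1$ moves. Suppose that its learners have horizon $n_j$, and let $P_j=n_1\cdots n_j$. Level $j$ then runs $P_{j-1}$ learners, and their samples cost $P_{j-1}N/n_j$ in total. To keep this below a budget of $N/K$ we need $n_j\ge KP_{j-1}$, that is,
\begin{equation}\label{eq:rec}
P_j=K\,P_{j-1}^2,\qquad\text{so that}\qquad P_j=K^{2^j-1}.
\end{equation}
The total number of rounds is $P_d$, and it must also fit in the budget. This forces $K\le N^{2^{-d}}$.

The lower bounds show that recurrence \eqref{eq:rec} is inherent in the problem. We hide a chain of good actions, and between any two consecutive members we place another hidden chain, recursively. The oracle walks through this structure one step at a time. A lucky guess can skip part of a chain. However, a guess can be recognized only by testing it against actions associated with that chain, so every chain must be searched separately.

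Two further difficulties arise when the algorithm controls both players. First, a game that only rewards being one step ahead along a path has approximate correlated equilibria spread over short stretches of the path. We exclude these with a random swap that sends each action to the end of one of two neighboring chains, with probabilities that depend on the depth. Second, a best response to a guessed action could reveal where that action lies. We prevent this by keeping several independently hidden copies of each action, and adding public actions that outperform any response aimed at a single copy.

\section{Algorithms for Swap Regret}

In this section we allow the feedback on round $t$ to be a distribution $q_t$ over $\Y$, from which the learner can draw samples in time $\tO(1)$ each. Regret is defined as before, with $q_t$ in place of $y_t$.

\subsection{The Pool Algorithm}

We start with an external-regret learner that works for any horizon $n$ in a wide range. In a game, the rewards of a learner depend on its own earlier play, and hence on its random sample of experts. Our analysis therefore shows that one sample is good for all reward sequences at once.

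Fix a constant $\delta\in(0,\frac12]$ and let $s=\lceil C\delta^{-2}\ln N\rceil$ for a large constant $C\ge2$. To \emph{sparsify} a distribution is to replace it by the empirical distribution of $s$ fresh samples \citep{althofer}. A sparsification $\hat q$ of a distribution $q$ over $\Y$ is \emph{accurate} if $|u(x,\hat q)-u(x,q)|\le\delta$ for all $x$. Accuracy for distributions over experts is defined symmetrically, with all $y\in\Y$ in place of all $x$. By Hoeffding's inequality and a union bound, we can choose $C$ so that each sparsification is inaccurate with probability at most $N^{-6}$, conditionally on the past.

Let $k$ be the power of two in $[s,2s)$. The horizon $n$ is a power of two with $ks/\delta^2\le n\le N$, and we set $M=\lfloor\delta^2n/k\rfloor$. The algorithm keeps a \emph{pool}, which is a list of weighted experts with repetitions allowed. To \emph{insert} an expert is to append it with weight equal to the current total weight of the pool.

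\algbox{\textbf{Algorithm 1: \textsc{Pool}.}\quad\textbf{Parameters:} $n,\delta$
\begin{enumerate}[nosep,leftmargin=0.6cm]
\item Draw $\lceil(N/M)(s\ln|\Y|+6\ln N)\rceil$ experts uniformly and independently. Let $R$ be the set drawn and let $\pi$ be uniform on $R$. Start the pool with one expert of weight $1$.
\item Split the $n$ rounds into $k$ phases of equal length. In each phase:
\begin{enumerate}[nosep]
\item Sparsify $\pi$ to $\hat\pi$, and insert each of the $s$ sampled experts.
\item On each round $t$ of the phase:
\begin{itemize}[nosep]
\item Play the distribution $p_t$ proportional to the pool weights. Sparsify $q_t$ to $\hat q_t$.
\item Write $r_t(x)=u(x,\hat q_t)-u(p_t,\hat q_t)$ and $\Reg_t(x)=\sum_{\tau\le t}r_\tau(x)$. Multiply the weight of each pool entry $x$ by $e^{\delta r_t(x)}$.
\item Compute the leader $x_t^*=\Opt(\frac1t\sum_{\tau\le t}\hat q_\tau)$. If $\Reg_t(x^*_t)>10\delta n$, the leader has not been promoted before, and fewer than $kM$ promotions have been made, then \emph{promote} it by inserting it.
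\end{itemize}
\item Let $\bar q$ be the average of the $\hat q_t$ over the phase. Sparsify it to $\tilde q$, and update $\pi(x)\propto\pi(x)e^{\delta u(x,\tilde q)}$ for $x\in R$.
\end{enumerate}
\end{enumerate}}

\begin{theorem}\label{thm:pool}
Against any adaptive adversary, with probability at least $1-N^{-4}$, \textsc{Pool} satisfies
\[
\max_{x\in[N]}\sum_{t=1}^n\big(u(x,q_t)-u(p_t,q_t)\big)\le16\delta n.
\]
Its total running time is $\tO(n^2+N/n)$.
\end{theorem}

For the analysis, let $W_t$ be the total weight of the pool just after the multiplicative update of round $t$, with $W_0=1$. Let $\Phi_t=\delta^{-1}\ln W_t$. The first lemma says that this potential controls the regret to every expert from the moment it is inserted.

\begin{lemma}\label{lem:pot}
The sequence $\Phi_t$ is nondecreasing, and $\Phi_n\le3\delta n$. If $x$ is inserted after the update of round $\tau$ and before round $\tau+1$, then $\Reg_t(x)-\Reg_\tau(x)\le\Phi_t-\Phi_\tau$ for all $t\ge\tau$.
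\end{lemma}

\begin{proof}
An update multiplies the total weight by $\sum_xp_t(x)e^{\delta r_t(x)}$. Since $\sum_xp_t(x)r_t(x)=0$ and $|r_t|\le1$, this factor lies in $[1,1+\delta^2]$. An insertion doubles the total weight, and there are at most $ks+kM\le2\delta^2n$ insertions. Hence $\ln W_n\le3\delta^2n$. Finally, the entry of $x$ starts with weight at least $W_\tau$, so $W_\tau\exp\big(\delta(\Reg_t(x)-\Reg_\tau(x))\big)\le W_t$.
\end{proof}

Next we establish the property of the sample that makes adaptivity harmless.

\begin{lemma}\label{lem:net}
With probability at least $1-N^{-6}$, the following holds for all distributions $q$ over $\Y$ simultaneously: at most $M$ experts $x$ satisfy $u(x,q)>\max_{x'\in R}u(x',q)+2\delta$.
\end{lemma}

\begin{proof}
There are at most $|\Y|^s$ empirical distributions $\hat q$ of $s$ points. For each of them, fix a set of $M$ experts with the largest values of $u(\cdot,\hat q)$. The sample misses a given such set with probability at most $|\Y|^{-s}N^{-6}$. Suppose that it meets all of them. Every $q$ has an accurate sparsification $\hat q$, and every $x$ outside the set fixed for $\hat q$ satisfies
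\[
u(x,q)\le u(x,\hat q)+\delta\le\max_{x'\in R}u(x',\hat q)+\delta\le\max_{x'\in R}u(x',q)+2\delta.\qedhere
\]
\end{proof}

Call a run \emph{good} if the conclusion of Lemma~\ref{lem:net} holds and all $n+2k$ sparsifications are accurate. A run is good with probability at least $1-N^{-4}$.

\begin{lemma}\label{lem:few}
In a good run, at most $kM$ experts ever have $\Reg_t(x)>10\delta n$.
\end{lemma}

\begin{proof}
Let $B=n/k$ be the length of a phase, and index $\pi,\hat\pi,\bar q,\tilde q$ by phases. The standard bound for exponential weights \citep[Theorem~2.2]{cbl} states that for all $x\in R$ and $b\le k$,
\[
\sum_{i\le b}\big(u(x,\tilde q_i)-u(\pi_i,\tilde q_i)\big)\le\frac{\ln|R|}\delta+\frac{\delta b}8\le\delta k.
\]
Replacing $\tilde q_i$ by $\bar q_i$ and $\pi_i$ by $\hat\pi_i$ changes each term by at most $3\delta$. Therefore
\[
B\sum_{i\le b}\big(u(x,\bar q_i)-u(\hat\pi_i,\bar q_i)\big)\le4\delta n.
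\]
Now average Lemma~\ref{lem:pot} over the $s$ experts inserted at the start of phase $i$. It shows that $B\,u(\hat\pi_i,\bar q_i)$ exceeds the sum of $u(p_t,\hat q_t)$ over that phase by at most $\Phi_{iB}-\Phi_{(i-1)B}$. Summing over phases gives $\Reg_{bB}(x)\le4\delta n+\Phi_{bB}\le7\delta n$ for all $x\in R$.

By Lemma~\ref{lem:net}, applied to the average of $\hat q_1,\dots,\hat q_{bB}$, at most $M$ experts have $\Reg_{bB}(x)>9\delta n$. Since $B\le\delta n$, an expert whose regret exceeds $10\delta n$ during a phase had regret above $9\delta n$ when the phase began. There are $k$ phases, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pool}]
The pool has $O(n)$ entries, so a round takes time $\tO(n)$, including the computation of the leader and its regret. Each of the $k$ phases takes additional time $\tO(|R|)=\tO(N/n)$. This gives the running time.

Consider a good run. By Lemma~\ref{lem:few}, the limit of $kM$ never prevents a promotion. Let $A_t$ be the number of promotions in rounds $1,\dots,t$. We show by induction that
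\[
\max_x\Reg_t(x)\le10\delta n+\Phi_t+A_t.
\]
This holds for $t=0$. For $t\ge1$ the maximum is attained at $x=x^*_t$. If it exceeds $10\delta n$, then $x$ was promoted on some round $\tau\le t$. By the induction hypothesis,
\[
\Reg_\tau(x)\le\Reg_{\tau-1}(x)+1\le10\delta n+\Phi_{\tau-1}+A_{\tau-1}+1\le10\delta n+\Phi_\tau+A_\tau.
\]
Adding the bound of Lemma~\ref{lem:pot} completes the induction. Since $A_n\le\delta^2n$, we obtain $\max_x\Reg_n(x)\le14\delta n$. Passing from $\hat q_t$ to $q_t$ adds at most $2\delta n$.
\end{proof}

\subsection{Main Algorithm}

We now run \textsc{Pool} inside the reduction of \citet{ddfg} and \citet{pr}, with horizons chosen according to \eqref{eq:rec}. Let $d=\lfloor1/\eps\rfloor$, and fix $\delta>0$ with $1/(d+1)+16\delta\le\eps$. Let $K$ be the largest power of two with $K^{3\cdot2^{d-1}}\le N$, and set
\[
n_j=K^{2^{j-1}},\qquad P_j=n_1\cdots n_j=K^{2^j-1},\qquad T=P_d.
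\]
For large $N$, every $n_j$ is an admissible horizon for \textsc{Pool}. For $j=0,\dots,d$, split $[T]$ into $P_j$ intervals of equal length, called the \emph{periods of level $j$}.

\algbox{\textbf{Algorithm 2: swap regret with an optimization oracle.}\quad\textbf{Parameters:} $N,\eps$
\begin{enumerate}[nosep,leftmargin=0.6cm]
\item For $j=1,\dots,d$, start a fresh copy of \textsc{Pool}$(n_j,\delta)$ whenever a period of level $j-1$ begins. Each round of this copy lasts for one period $I$ of level $j$, and its feedback is $|I|^{-1}\sum_{t\in I}q_t$.
\item On round $t$, let $p^j_t$ be the current distribution of the copy at level $j$, and let $p^0_t$ be a point mass on expert $1$. Play $p_t=\frac1{d+1}\sum_{j=0}^dp^j_t$.
\end{enumerate}}

\begin{restated}{thm:upper}
Algorithm 2 runs in time $\tO(N/K)=\tO(N^{1-\frac23\cdot2^{-d}})$. Against any adaptive adversary, its swap regret is at most $\eps$ with probability at least $1-N^{-2}$.
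\end{restated}

\begin{proof}
The feedback of a copy can be sampled in time $\tO(1)$, by picking a uniform $t\in I$ and sampling from $q_t$. Up to logarithmic factors, the $P_{j-1}$ copies at level $j$ therefore take time
\[
P_{j-1}\big(n_j^2+N/n_j\big)=P_jn_j+N/K\le K^{3\cdot2^{d-1}-1}+N/K\le2N/K.
\]
Writing out all the distributions $p_t$ takes time $O(Tn_d)=O(N/K)$.

There are at most $dN$ copies, so with probability at least $1-N^{-2}$ they all satisfy the bound of Theorem~\ref{thm:pool}. Define
\[
S_j=\sum_{I\text{ of level }j}\ \max_x\sum_{t\in I}u(x,q_t),\qquad V_j=\sum_{t=1}^Tu(p_t^j,q_t).
\]
Then $V_0\ge0$, and $V_j\ge S_{j-1}-16\delta T$ for $j\ge1$. The distribution $p^j_t$ is constant on each period of level $j$, so after any swap $\phi$ it earns at most $S_j$ in total. Hence the swap regret is at most
\[
\frac1{(d+1)T}\sum_{j=0}^d(S_j-V_j)\le\frac{S_d+16d\delta T}{(d+1)T}\le\frac1{d+1}+16\delta\le\eps.\qedhere
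\]
\end{proof}

\section{Computing Correlated Equilibria with Best-response Oracles}\label{sec:games}

Since Algorithm 2 tolerates adaptive adversaries, the players of a game can all run it against one another.

\begin{proof}[Proof of Theorem~\ref{thm:gupper}]
Player $i$ runs Algorithm 2 with $\Y=[N]^{m-1}$ and reward function $u_i$, using its best-response oracle as $\Opt$. Let $p_{t,i}$ be its distribution on round $t$. Its feedback is $q_t=\bigotimes_{i'\ne i}p_{t,i'}$. We store each $p_{t,i}$ together with its cumulative sums, so $q_t$ can be sampled in time $O(\log N)$. The output is
\[
\mu=\frac1T\sum_{t=1}^T\bigotimes_{i=1}^mp_{t,i}.
\]
The largest gain of player $i$ from a swap under $\mu$ is exactly its swap regret. The theorem follows by a union bound over the players.
\end{proof}

If each player instead runs a single copy of \textsc{Pool}, with $n=\Theta(N^{1/3})$ and $\delta=\eps/16$, the same argument gives a coarse $\eps$-correlated equilibrium in time $\tO(N^{2/3})$.

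\section{Lower Bounds}

We prove the lower bound for games here. The sharper bound for learners, Theorem~\ref{thm:lower}, is proved in Appendix~\ref{app}.

\begin{restated}{thm:glower}
Fix $h\ge1$ and $\eps\le10^{-7}/h^2$. There is a distribution over $N\times N$ games on which any algorithm needs $\Omega(N^{1-1/(2^{h+1}-2)}/\log N)$ oracle calls to find an $\eps$-correlated equilibrium with probability $2/3$.
\end{restated}

The game encodes a long line of positions. We show that every approximate correlated equilibrium reveals the end of the line, and that oracle calls make slow progress along it. The construction uses the following constants, which depend only on $h$:
\[
d=2h,\qquad\Delta=\frac1{8d},\qquad\gamma=\frac\Delta{20},\qquad\beta=\frac\gamma2,\qquad\kappa=\frac{\gamma\beta}4,\qquad k=\frac2\beta.
\]

\paragraph{The line.}
For an integer $K\ge2$, let
\[
(M_1,\dots,M_d)=\big(K,K^2,K^4,\dots,K^{2^{h-1}},\ K^{2^{h-1}},\dots,K^4,K^2,K\big).
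\]
Write $P_j=M_1\cdots M_j$ and $P=P_d=K^{2^{h+1}-2}$. We have $M_j\le KP_{j-1}$ for all $j$, with equality for $j\le h$. By symmetry, also $M_j\le KP/P_j$.

A \emph{block of level $j$} is a sequence of positions, defined recursively. It consists of $M_j+1$ positions, called its \emph{chain}, with a block of level $j+1$ placed between every two consecutive ones. Blocks of level $d+1$ are empty. The line is a single block of level $1$, and we number its positions $1,\dots,H$ from left to right. Every position lies in exactly one chain. There are $P_{j-1}$ chains of level $j$. The chain of level $1$, called the \emph{top chain}, contains $1$ and $H$. A block of level $j$ has length $\ell_j=M_j(\ell_{j+1}+1)+1$, which lies between $P/P_{j-1}$ and $3^dP/P_{j-1}$. Consequently
\begin{equation}\label{eq:sizes}
P\le H\le3^dP,\qquad\ell_jM_j\le3^dKH,\qquad P_{j-1}M_j^2\le KH.
\end{equation}
We take $K$ as large as possible subject to $k(2H+1)\le N$. Then $H=\Theta(N)$ and $K=\Theta(N^{1/(2^{h+1}-2)})$.

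\paragraph{Payoffs between positions.}
Write $a\succeq b$ if $a$ and $b$ are positions in the same chain and $a\ge b$. We add a \emph{blank} position $\bot$, which lies in no chain. For $a,b\in[H]\cup\{\bot\}$, define
\[
U_0(a,b)=\begin{cases}1&\text{if }a\succeq b+1,\\1-\Delta&\text{if }a\succeq b\text{ but not }a\succeq b+1,\\0&\text{otherwise,}\end{cases}
\qquad U_1(a,b)=U_0(a,b)+\beta\,\one{a\text{ is in the top chain}}.
\]
In particular, $U_0(a,b)=0$ if $a<b$ or if either position is blank. We also discount later members of each chain slightly. If $a$ is preceded by $i$ members of its chain, and the chain has level $j$, let $\lambda(a)=1-\kappa i/M_j$. Let $\lambda(\bot)=1$, and set
\[
U(a,b)=\lambda(a)\,U_1(a,b).
\]

\paragraph{The game.}
Each player has $k$ \emph{seekers} $\sigma_1,\dots,\sigma_k$, all with position $1$. Its other $N-k$ actions are \emph{ordinary}. They are split into $k$ fixed groups, called \emph{types}, each of size at least $2H$. Independently for each player and each type, we choose a uniformly random injection of $[H]$ into the actions of that type. The image of $a$ is called a \emph{copy} of $a$ and has position $a$. The remaining ordinary actions are blank.

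A player who plays $x$ while its opponent plays $y$ receives
\[
U(\pos(x),\pos(y))+Z(x,y).
\]
The term $Z$ is zero unless one action is a seeker $\sigma_i$ and the other is ordinary, of some type $i'$. In that case it equals $\one{i=i'}-1/k$ for the owner of the seeker, and the negative of this for the other player. Payoffs lie in $[-1,3]$, and the game $G$ is obtained by rescaling them to $[0,1]$. We work with the unscaled payoffs, in which an $\eps$-correlated equilibrium allows each player a gain of $4\eps$. Best-response oracles break ties in favor of the smallest index.

\subsection{Every Equilibrium Reveals the End of the Line}

For a payoff function $F$ on positions and a random map $\psi$ of positions, denote the total gain of the two players from applying $\psi$ by
\[
\Gamma_F^\psi(a,b)=\E F(\psi(a),b)+\E F(\psi(b),a)-F(a,b)-F(b,a).
\]
Let $\last(a)$ be the last member of the chain of $a$. For a position $a<H$ of level $j$, put
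\[
\rho(a)=\begin{cases}\frac14+j\Delta&\text{if }a=\last(a),\\[2pt]\frac14-j\Delta&\text{otherwise.}\end{cases}
\]
Note that $\rho(a)\in[\frac18,\frac38]$. Let $\psi_0(a)$ be $\last(a+1)$ with probability $\rho(a)$, and $\last(a)$ otherwise. Let $\psi_0$ fix $H$ and $\bot$. Call $a$ and $b$ \emph{related} if $U_0(a,b)+U_0(b,a)>0$.

\begin{lemma}\label{lem:related}
If $a,b<H$ are related, then $\Gamma^{\psi_0}_{U_0}(a,b)\ge\Delta/4$.
\end{lemma}

\begin{proof}
If $a=b$, each player has payoff $1-\Delta$. Moving to $\last(a)$ does not lower it, and moving to $\last(a+1)$ raises it to $1$. The gain is at least $2\rho(a)\Delta\ge\Delta/4$.

Now assume $a>b$. Then $U_0(b,a)=0$, so the total payoff before the swap is at most $1$. There are three cases.

\emph{Case 1: $a$ and $b$ lie in the same chain.} Each player moves to the end of this chain with probability at least $5/8$, and then earns at least $1-\Delta$. The gain is at least $\frac54(1-\Delta)-1\ge\Delta/4$.

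Outside Case 1, we have $a\succeq b+1$ and $b$ lies in a different chain. Let $j$ be the level of $a$. Then $b$ is either the last member of a chain of level $j+1$, or the position of level $j-1$ that immediately precedes the block of $a$. In the second alternative $b\ne\last(b)$.

\emph{Case 2: $b$ has level $j+1$, or $a\ne\last(a)$.} The definition of $\rho$ gives $\rho(b)\ge\rho(a)+\Delta$. Let $z=\last(a)=\last(b+1)$. The player at $a$ moves to $z$ with probability at least $1-\rho(a)$, and then earns $1$. The player at $b$ moves to $z$ with probability $\rho(b)$, and then earns at least $1-\Delta$. The gain is at least $\rho(b)(1-\Delta)-\rho(a)\ge5\Delta/8$.

\emph{Case 3: $b$ has level $j-1$ and $a=\last(a)$.} Then $a+1$ is the next member of the chain of $b$. Both players therefore move to a position in $\{a,\last(b)\}$. Each of these two positions earns at least $1-\Delta$ against both $a$ and $b$. The gain is at least $1-2\Delta$.
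\end{proof}

Unrelated pairs are handled by the bonus $\beta$ of the top chain. Let $\psi(a)$ be $H$ with probability $\gamma$, and $\psi_0(a)$ otherwise.

\begin{lemma}\label{lem:allpairs}
For all $a,b\in[H-1]\cup\{\bot\}$ we have $\Gamma^\psi_U(a,b)\ge\gamma\beta$.
\end{lemma}

\begin{proof}
We first show that $\Gamma_{U_1}^\psi(a,b)\ge2\gamma\beta$. If $a$ and $b$ are related, let $S=U_0(a,b)+U_0(b,a)\le2$. By Lemma~\ref{lem:related}, the gain is at least
\[
(1-\gamma)(S+\Delta/4)-(S+2\beta)\ge\Delta/4-4\gamma=\gamma.
\]
If they are unrelated, at most one of them is in the top chain. If neither is, the total payoff rises from $0$ to at least $2\gamma\beta$. If $a$ is, the total payoff before the swap is $\beta=\gamma/2$. After the swap, the player at $b$ alone earns at least $\gamma U_0(H,a)\ge\gamma(1-\Delta)$. The gain is then at least $\gamma/4\ge2\gamma\beta$.

Finally, $U_1-2\kappa\le U\le U_1$, so passing to $U$ lowers the gain by at most $4\kappa=\gamma\beta$.
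\end{proof}

\begin{lemma}\label{lem:sound}
In every $\eps$-correlated equilibrium of $G$, some player plays some fixed copy of $H$ with probability at least $\gamma\beta/(16k)$.
\end{lemma}

\begin{proof}
Let each player swap its action $x$ for an ordinary action with position $\psi(\pos(x))$ and an independent, uniformly random type. This random swap is a mixture of deterministic ones, so the two gains sum to at most $8\eps$. Since $\gamma\beta=1/(204800h^2)$, we have $8\eps\le\gamma\beta/2$.

The term $Z$ contributes nothing to this sum. Before the swap its two values cancel, and after the swap it has mean zero against any action. Let $p$ be the probability that at least one player plays a copy of $H$. Since $\Gamma_U^\psi\ge-3$ always, Lemma~\ref{lem:allpairs} gives $(1-p)\gamma\beta-3p\le\gamma\beta/2$. Hence $p\ge\gamma\beta/8$. The two players have $2k$ copies of $H$ in total.
\end{proof}

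\subsection{Reaching the End Takes Many Calls}

We use a hybrid argument in the style of \citet{bbbv}. Two runs of an algorithm \emph{diverge} at the first query on which they receive different answers.

\begin{lemma}\label{lem:hybrid}
Let a deterministic algorithm be run against two jointly distributed random oracles $\mathcal O$ and $\mathcal O'$, where $\mathcal O'$ and any other input are determined by a random variable $V$. Suppose that each query $\omega$ has an event $E_\omega$ and a weight $w(\omega)$ determined by $V$, with $\Pr(E_\omega\mid V)\le w(\omega)$. Let $\Lambda$ be the total weight of the queries in the run against $\mathcal O$. Then for every $\theta>0$,
\[
\Pr(\text{the runs diverge at a query $\omega$ for which $E_\omega$ holds})\le\theta+\E[\Lambda]/\theta.
\]
\end{lemma}

\begin{proof}
Given $V$, the run against $\mathcal O'$ is fixed. Take its longest prefix of total weight at most $\theta$. With probability at least $1-\theta$, no query $\omega$ in this prefix satisfies $E_\omega$. If the runs diverge after this prefix, they share a sequence of queries of total weight more than $\theta$, so $\Lambda>\theta$. Markov's inequality finishes the proof.
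\end{proof}

For $v\in[H-1]$, let $G_v$ be the game obtained from $G$ by making blank every action whose position exceeds $v$. It is determined by the variable $V_v$ that lists the copies of the positions $1,\dots,v$. We use two facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=1.2cm]
\item Given $V_v$, the $2k$ injections remain independent, and a given action has a given position $b>v$ with probability at most $1/H$.
\item An action whose position in $G$ is blank or at most $v$ earns the same payoffs in $G$ and $G_v$. This holds because $U_0(a,b)=0$ for $a<b$.
\end{enumerate}

The next lemma explains the role of the seekers. For a mixed strategy $q$ of the opponent, let $q_i$ be its mass on the ordinary actions of type $i$. We write $U(a,q)=\E_{y\sim q}U(a,\pos(y))$, and similarly for $U_1$.

\begin{lemma}\label{lem:seek}
In $G$ and in every $G_v$, an ordinary best response $x$ to $q$ satisfies $U(\pos(x),q)\ge\max_iq_i+\beta/2$. In particular, no best response is blank.
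\end{lemma}

\begin{proof}
Let $\nu$ be the mass of $q$ on seekers. The seeker $\sigma_i$ earns at least $\beta+q_i-(1-\nu)/k$. The action $x$ earns at most $U(\pos(x),q)+\nu/k$. Now use $1/k=\beta/2$.
\end{proof}

The \emph{scope} of a chain $C$ is $S(C)=\{b\in[H]:b\in C\text{ or }b+1\in C\}$. If $a\in C$ and $U_0(a,b)>0$, then $b\in S(C)$. Writing $M_C=M_j$ for a chain of level $j$, we have $|S(C)|\le4M_C$. We say that $C$ \emph{straddles} $v$ if $\min S(C)\le v<\max C$. A chain of level $j$ straddles at most $\ell_j$ values of $v$.

A query \emph{touches} $C$ in a given game if one of the following holds:
\begin{itemize}[nosep]
\item $C$ is the top chain;
\item it is a value query, and one of its two actions has position in $S(C)$;
\item it is a best-response query that puts mass at least $\beta/4$ on actions with position in $S(C)$.
\end{itemize}
Each position lies in at most two scopes, so a query touches at most $1+8/\beta$ chains. A query that touches $C$ in $G_v$ also touches it in $G$. Let $\mathcal C_v(\omega)$ be the set of chains that straddle $v$ and are touched by $\omega$ in $G_v$. This set is determined by $V_v$.

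\begin{lemma}\label{lem:leak}
Fix $v$ and a query $\omega$. Let $E_\omega$ be the event that $G$ and $G_v$ answer $\omega$ differently and the answer of $G$ is not a copy of $v+1$. For a constant $C_0$ that depends only on $h$,
\[
\Pr(E_\omega\mid V_v)\le w_v(\omega):=\frac{C_0\log N}H\Big(K+\sum_{C\in\mathcal C_v(\omega)}M_C\Big).
\]
\end{lemma}

\begin{proof}
All probabilities below are conditional on $V_v$. By \eqref{eq:sizes}, summing over all chains gives
\begin{equation}\label{eq:pairs}
\sum_C\Big(\frac{4M_C}H\Big)^2\le\frac{16dK}H.
\end{equation}

\emph{Value queries.} If the answers differ, then by (F2) one of the two actions has a position $z>v$ with $U(z,b)\ne0$, where $b$ is the position of the other action. Let $C$ be the chain of $z$. Either $C$ is the top chain, or $b\in S(C)$. If $C$ is the top chain or $b\le v$, then $C\in\mathcal C_v(\omega)$. By (F1), each such chain contributes probability at most $2(M_C+1)/H$. Otherwise, both actions have positions in $S(C)$ that exceed $v$. They belong to different players, so this has probability at most $(4M_C/H)^2$, and \eqref{eq:pairs} applies.

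\emph{Best-response queries.} Let $q$ be the queried strategy, and let $x$ be the answer of $G$. If $\pos(x)\le v$, then $G_v$ also answers $x$, by (F2) and Lemma~\ref{lem:seek}. On the event $E_\omega$, therefore, $x$ is a copy of a position $z\ge v+2$. For each chain $C$, we bound the probability that this happens with $z\in C$.

Suppose first that $\omega$ touches $C$ in $G_v$. Then $\min S(C)\le v$, so $C$ can contain $z$ only if $C\in\mathcal C_v(\omega)$. Moreover, $C$ has a member that is at most $v+1$. Let $z_0$ be the last such member, and let $z_1<z_2<\cdots$ be the members after it. Let $\xi(b)$ be the mass of $q$ on the copies of $b$, and put
\[
\Xi_r=\sum_{i=1}^r\big(\xi(z_i-1)+\xi(z_i)\big).
\]
All the positions in this sum exceed $v$, so $\E\,\Xi_r\le2r/H$ by (F1). They include every $b$ with $U_0(z_r,b)>U_0(z_0,b)$. Hence $U_1(z_0,q)\ge U_1(z_r,q)-\Xi_r$.

If $z=z_r$, then $x$ earns at least as much as the copy of $z_0$ of the same type. The two actions receive the same $Z$ term, so
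\[
\lambda(z_r)U_1(z_r,q)\ge\lambda(z_0)\big(U_1(z_r,q)-\Xi_r\big).
\]
Lemma~\ref{lem:seek} gives $U_1(z_r,q)\ge\beta/2$, and therefore
\[
\Xi_r\ge\big(\lambda(z_0)-\lambda(z_r)\big)U_1(z_r,q)\ge\frac{\kappa\beta r}{2M_C}.
\]
The sequence $\Xi_r$ is nondecreasing. By Markov's inequality, the probability that this inequality holds for some $r\in[2^i,2^{i+1})$ is at most $8M_C/(\kappa\beta H)$. Summing over $i$ gives $O(M_C\log N/H)$.

Suppose now that $\omega$ does not touch $C$ in $G_v$. Then $C$ is not the top chain, and $q$ puts mass less than $\beta/4$ on positions in $S(C)$ that are at most $v$. Let $\zeta_i\le q_i$ be its mass on the type-$i$ copies of the other positions in $S(C)$, and let $\zeta=\sum_i\zeta_i$. If $z\in C$, then Lemma~\ref{lem:seek} gives
\[
\beta/4+\zeta\ge U(z,q)\ge\max_i\zeta_i+\beta/2.
\]
Thus $\zeta-\zeta_i\ge\beta/4$ for every $i$, and
\[
\sum_{i\ne i'}\zeta_i\zeta_{i'}=\sum_i\zeta_i(\zeta-\zeta_i)\ge\beta^2/16.
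\]
By (F1), the $\zeta_i$ are independent and $\E\,\zeta_i\le q_i\cdot4M_C/H$. The left-hand side therefore has mean at most $(4M_C/H)^2$. By Markov's inequality and \eqref{eq:pairs}, all the untouched chains together contribute $O(K/H)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:glower}]
By averaging, we may assume that the algorithm is deterministic and succeeds with probability at least $2/3$ over the choice of $G$. Extend it as follows. After it outputs $\mu$, it evaluates every action of marginal probability at least $\gamma\beta/(16k)$ against the opponent's seeker $\sigma_1$. This adds $O(1)$ calls. Let $Q$ bound the total number of calls.

By Lemma~\ref{lem:sound}, a successful run evaluates a copy of $H$. Since $U(H,1)>0$, every $G_v$ answers this query differently from $G$. So for every $v$, the runs on $G$ and $G_v$ diverge with probability at least $2/3$. Let $\Lambda_v$ be the total $w_v$-weight of the queries in the run on $G$. Lemmas~\ref{lem:hybrid} and~\ref{lem:leak}, with $\theta=1/3$, give
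\[
\tfrac23\le\Pr(\text{the run on $G$ receives a copy of $v+1$ as an answer})+\tfrac13+3\,\E\Lambda_v.
\]
We sum this over $v\in[H-1]$. The first terms add up to at most $Q$, because each answer has a single position. For the last terms, recall that a query $\omega$ touches $O(1)$ chains in $G$, and that a chain of level $j$ straddles at most $\ell_j$ values. By \eqref{eq:sizes},
\[
\sum_vw_v(\omega)\le C_0\log N\Big(K+O(1)\cdot\max_j\frac{\ell_jM_j}H\Big)=O(K\log N).
\]
The run on $G$ does not depend on $v$, so $\sum_v\Lambda_v=O(QK\log N)$. We conclude that $(H-1)/3\le O(QK\log N)$. Hence $Q=\Omega(N/(K\log N))$, which is the claimed bound.
\end{proof}

\appendix

\section{Sharper Lower Bound for Swap Regret}\label{app}

Against a learner, the adversary controls the order in which the chains are visited. This allows a simpler construction, in which $d$ levels force regret close to $1/(d+1)$.

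\begin{restated}{thm:lower}
Fix $d\ge1$ and $\eps<1/(d+1)$. For some constant $c'>0$ and every learner that runs in time at most $c'N^{1-2^{-d}}$, there are an instance with $|\Y|=N^3$ and a fixed sequence $y_1,\dots,y_T$ on which the expected swap regret exceeds $\eps$.
\end{restated}

Let $K$ be the smallest power of two with $K^{2^d}\ge N$, and let $P_j=K^{2^j-1}$. Then $K\le2N^{2^{-d}}$ and $P_d\ge N/K$. Consider a learner with horizon $T$ and running time $Q\le cN/K$, where $c>0$ is a small constant.

Let $L_0$ be the power of two in $[T,2T)$, and let $L_j=\max\{1,L_0/P_j\}$. Since $T\le Q$, we have $L_d=1$. Since $P_j=KP_{j-1}^2$, we also have
\begin{equation}\label{eq:L}
L_{j-1}^2/L_j\le KL_0\qquad\text{for }j=1,\dots,d.
\end{equation}
Split $[L_0]$ into intervals of length $L_j$, the \emph{periods of level $j$}. Periods of different levels are regarded as distinct even if they coincide as sets. The \emph{parent} of a period is the period one level up that contains it.

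The actions $y_1,\dots,y_T$ are distinct and uniformly random in $\Y$. We state rewards in units of $1/(d+1)$. Every other action in $\Y$ gives reward $1$ to all experts. For each $j=1,\dots,d$ there are two kinds of \emph{special} experts, whose rewards against $y_t$ are as follows.
\begin{itemize}
\item For each period $I$ of level $j$, with parent $J$, there is an expert $e_I$. It earns $1$ before $J$ begins, $j+1$ from the start of $J$ to the end of $I$, and $0$ afterwards.
\item For each period $J$ of level $j-1$, there is an expert $f_J$. It earns $j+1$ during $J$, and $1$ at all other times.
\end{itemize}
In both cases we call $J$ the \emph{home} of the expert. There are at most $4dT$ special experts, and we place them in $\{2,\dots,N\}$ by a uniformly random injection. All other experts, including expert $1$, are \emph{plain} and always earn $1$.

On round $t$, we call $e_I$ \emph{hidden} if $\min I\ge t$, and $f_J$ \emph{hidden} if $\max J\ge t$. The other special experts are \emph{exposed}. The oracle $\Opt$ breaks ties according to the following order: expert $1$, then the special experts in the order in which they become exposed, then the rest. Experts that become exposed together are ordered by their roles in a fixed way.

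The first lemma shows that small swap regret requires playing hidden experts.

\begin{lemma}\label{lem:hidden}
Let $\alpha_t$ be the mass of $p_t$ on the experts that are hidden on round $t$. The swap regret is at least $\frac1{d+1}-\frac2T\sum_t\alpha_t$.
\end{lemma}

\begin{proof}
Swap $e_I$ for $f_I$ whenever $I$ has level $j<d$. Swap every other expert for $f_{J_0}$, where $J_0$ is the period of level $0$; this expert earns $2$ on every round. We check that on round $t$, every expert that is not hidden gains at least one unit.

For an exposed $e_I$ of level $j<d$, the reward rises from $j+1$ to $j+2$ if $t\in I$, and from $0$ to $1$ if $t$ comes after $I$. For an exposed $e_I$ of level $d$, the period $I$ is a single past round, so the reward rises from $0$ to $2$. For an exposed $f_J$ or a plain expert, it rises from $1$ to $2$. In the original scale, these gains are at least $1/(d+1)$, and a hidden expert loses at most $1$.
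\end{proof}

The second lemma shows that the optimization oracle does not reveal hidden experts.

\begin{lemma}\label{lem:opt}
If $q$ puts no mass on $y_t,\dots,y_T$, then $\Opt(q)$ is expert $1$ or an expert exposed on round $t$.
\end{lemma}

\begin{proof}
Take a hidden expert with home $J$. If $J$ begins on round $t$ or later, this expert has the same rewards as expert $1$ on the support of $q$. Otherwise $J$ contains $t-1$. Let $I'$ be the child of $J$ that contains $t-1$. Then $e_{I'}$ is exposed, and it has the same rewards as the hidden expert on the support of $q$. The claim now follows from the tie-breaking rule.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix the coins of the learner and a round $t$. Let $V$ consist of $y_1,\dots,y_{t-1}$ and the indices of the experts exposed on round $t$. Define a second instance by making all hidden experts plain, and by letting $y_t,\dots,y_T$ give reward $1$ to all experts. This instance is determined by $V$. We compare the runs on the two instances until $p_t$ is output, with each run limited to $Q$ steps.

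The second run writes down at most $Q$ elements of $\Y$. The probability that one of them is among $y_t,\dots,y_T$ is at most $QT/(N^3-T)\le2/N$. Outside this event, Lemma~\ref{lem:opt} shows that the runs can diverge only at a query $\Val(x,y_\tau)$ where $\tau<t$ and $x$ is a hidden expert whose home contains both $\tau$ and $t$.

Given $V$, each hidden expert is uniform over at least $N/2$ indices. A period of level $j-1$ is home to at most $2L_{j-1}/L_j$ experts. We may therefore apply Lemma~\ref{lem:hybrid}, giving the query $\Val(x,y_\tau)$ with $\tau<t$ the weight
\[
\sum_{j=1}^d\frac{4L_{j-1}}{L_jN}\,\one{\tau\text{ and }t\text{ lie in the same period of level }j-1},
\]
and giving all other queries weight zero. Let $\Lambda_t$ be the total weight of the queries made on the true instance before $p_t$ is output. With $\theta=\sqrt c$, the runs diverge with probability at most $2/N+\sqrt c+\E[\Lambda_t]/\sqrt c$. The distribution output by the second run is determined by $V$, so its expected mass on hidden experts is at most $4dT\cdot2/N\le8dc$. Hence
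\[
\E\,\alpha_t\le8dc+2/N+\sqrt c+\E[\Lambda_t]/\sqrt c.
\]
For each query in the true run, the $j$th indicator is nonzero for at most $L_{j-1}$ values of $t$. By \eqref{eq:L},
\[
\sum_{t=1}^T\Lambda_t\le Q\sum_{j=1}^d\frac{4L_{j-1}^2}{L_jN}\le\frac{4dQKL_0}N\le8dcT.
\]
It follows that $\frac1T\sum_t\E\,\alpha_t\le8dc+2/N+(8d+1)\sqrt c$. For small enough $c$ and large $N$, Lemma~\ref{lem:hidden} shows that the expected swap regret exceeds $\eps$. This holds on average over the instance and the coins of the learner, so it holds for some fixed instance and sequence.
\end{proof}

\end{document}
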